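# A short proof of Argyros's theorem on the Newton–Kantorovich hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argyros proved a semilocal convergence theorem for Newton's method in Banach spaces in which the derivative has a Lipschitz constant $\ell$ and a center-Lipschitz constant $\ell_0\le\ell$. It replaces the Newton–Kantorovich hypothesis $2\ell\eta\le1$ by $(\ell+\delta\ell_0)\eta\le\delta$, where $\delta\in[0,1]$ and $\eta$ bounds the first step. We give a short, self-contained proof of the whole theorem, including its error bounds and both uniqueness statements. The majorizing sequence is controlled by showing that the hypothesis reproduces itself after one step. Uniqueness follows from one inequality, which also covers a boundary case left untreated by the original argument.

*MSC:* 65H10; 65J15; 49M15

*Keywords:* Newton's method; Banach space; Semilocal convergence; Majorizing sequence; Newton–Kantorovich hypothesis; Center-Lipschitz condition

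## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be Fréchet-differentiable. We seek a solution $x^*$ of

$$F(x)=0. \tag{1}$$

Nonlinear systems, boundary value problems and integral equations can all be put in this form. The standard way to approximate $x^*$ is Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0,\ x_0\in D). \tag{2}$$

Kantorovich [6] showed that a solution exists and that (2) converges to it if $2\ell\eta\le1$ and $D$ contains a suitable ball about $x_0$. In the modern formulation, $\eta$ bounds $\|x_1-x_0\|$ and $\ell$ is a Lipschitz constant of $F'(x_0)^{-1}F'$. His first proof checked that the hypotheses at one iterate imply the same hypotheses at the next. Later proofs compare (2) with a scalar majorizing sequence [7,8]. Simplified proofs of the classical theorem appear in [4,5].

Argyros [1] observed that the inverses in (2) can be estimated with a center-Lipschitz constant $\ell_0\le\ell$ alone. His main result, Theorem 1 of [1], replaces $2\ell\eta\le1$ by

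$$(\ell+\delta\ell_0)\eta\le\delta\quad\text{for some }\delta\in[0,1]. \tag{3}$$

The difficulty is that, for $\ell_0<\ell$, the majorizing sequence is no longer the Newton sequence of Kantorovich's quadratic polynomial. The induction in [1] bounds all earlier steps by a geometric progression, sums it, and verifies the resulting inequality for every index. Later work of Argyros and Hilout [2,3] handles such inequalities through an auxiliary sequence of "recurrent" polynomials.

We prove Theorem 1 of [1] in full, together with its extension in Remarks 1 and 2 of that paper. The proof is simpler in three respects:

1. The scalar induction uses only the preceding step. It needs no partial sums, no auxiliary polynomials and no separate treatment of vanishing parameters. This is Kantorovich's idea of a self-reproducing hypothesis, applied to Argyros's sequence.
2. The induction in $X$ needs no nested balls. Following Ferreira and Svaiter [5], it carries a bound on the residual.
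3. A possible second solution is compared with the iterates $x_n$ instead of their limit. One inequality then gives both uniqueness statements, including the boundary case, without a further induction.

We use only the fundamental theorem of calculus and the Banach lemma. The latter says that a bounded operator $A$ on $X$ with $\|I-A\|\le q<1$ is invertible, with $\|A^{-1}\|\le1/(1-q)$. Open and closed balls are written $U(x,r)$ and $\bar U(x,r)$.

## 2. Semilocal convergence of Newton's method

We begin with the majorizing sequence.

**Lemma 1.** *Let $0\le\ell_0\le\ell$, $\eta\ge0$ and $0\le\delta<2$. Put $K=\ell+\delta\ell_0$, and suppose that*

$$K\eta\le\delta\qquad\text{and}\qquad\delta K\le2\ell. \tag{4}$$

*Then the sequence*

$$t_0=0,\qquad t_1=\eta,\qquad t_{n+2}=t_{n+1}+\frac{\ell(t_{n+1}-t_n)^2}{2(1-\ell_0t_{n+1})} \tag{5}$$

*is well defined, and for all $n\ge0$*

$$\ell_0t_n<1,\qquad 0\le t_{n+2}-t_{n+1}\le\frac\delta2(t_{n+1}-t_n)\le\Big(\frac\delta2\Big)^{n+1}\eta. \tag{6}$$

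*It is nondecreasing, and its limit $t^*$ satisfies $\ell_0t^*\le1$ and $t^*\le t^{**}:=2\eta/(2-\delta)$.*

**Proof.** Write $d_n=t_{n+1}-t_n$ and $g_n=1-\ell_0t_n$. Then $d_0=\eta$, $g_0=1$, and

$$g_{n+1}=g_n-\ell_0d_n,\qquad d_{n+1}=\frac{\ell d_n^2}{2g_{n+1}}. \tag{7}$$

We show by induction that

$$g_n>0,\qquad d_n\ge0,\qquad Kd_n\le\delta g_n. \tag{8}$$

For $n=0$ this holds by hypothesis. Assume it for $n$. Subtracting $\delta\ell_0d_n$ from both sides of the last inequality gives

$$\ell d_n\le\delta g_{n+1}. \tag{9}$$

We use (9) three times. First, since $\ell_0\le\ell$,

$$0<g_n=g_{n+1}+\ell_0d_n\le(1+\delta)g_{n+1},$$

so $g_{n+1}>0$ and $d_{n+1}$ is defined. Second, by (7),

$$0\le d_{n+1}\le\frac\delta2\,d_n.$$

Third, by (4),

$$Kd_{n+1}\le\frac{\delta K}{2}\,d_n\le\ell d_n\le\delta g_{n+1}.$$

This completes the induction and proves (6). Finally, $t^*=\sum_n d_n\le\eta/(1-\delta/2)$, and $\ell_0t^*\le1$ follows from $\ell_0t_n<1$. □

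**Remark 1.** If $\delta\le1$, then $\delta K\le K\le2\ell$ automatically, so (4) is exactly (3). For $\delta\in[0,2)$, the condition $(3)'$ of [1, Remark 1] consists of (4) and the further inequality $2\ell_0\eta\le2-\delta$, which we do not need. Thus (4) covers both sets of hypotheses in [1].

We now prove the main theorem.

**Theorem 1** (Argyros [1]). *Let $F:D\subseteq X\to Y$ be Fréchet-differentiable, and let $\ell_0,\ell,\eta,\delta$ satisfy the hypotheses of Lemma 1. Let $x_0\in D$ be such that $F'(x_0)^{-1}\in L(Y,X)$ and, for all $x,y\in D$,*

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta, \tag{10}$$

$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\ell_0\|x-x_0\|, \tag{11}$$

$$\|F'(x_0)^{-1}[F'(x)-F'(y)]\|\le\ell\|x-y\|. \tag{12}$$

*Suppose also that*

$$\bar U(x_0,t^*)\subseteq D, \tag{13}$$

*as is the case if $\bar U(x_0,t^{**})\subseteq D$.*

*Then the iterates (2) are well defined, lie in $\bar U(x_0,t^*)$, and converge to a solution $x^*$ of (1), which is the only solution in $\bar U(x_0,t^*)$. For all $n\ge0$,*

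$$\|x_{n+2}-x_{n+1}\|\le\frac{\ell\|x_{n+1}-x_n\|^2}{2(1-\ell_0\|x_{n+1}-x_0\|)}\le t_{n+2}-t_{n+1} \tag{14}$$

*and*

$$\|x_n-x^*\|\le t^*-t_n. \tag{15}$$

*If $R>t^*$, $U(x_0,R)\subseteq D$ and $\ell_0(t^*+R)\le2$, then $x^*$ is also the only solution in $U(x_0,R)$.*

**Proof.** The map $G=F'(x_0)^{-1}F$ has the same zeros and Newton iterates as $F$, and $G'(x_0)=I$. For $u,v\in D$ we have $G(v)-G(u)=\int_0^1G'(u+\theta(v-u))(v-u)\,d\theta$. Hence (12) and (11) give, respectively,

$$\|G(v)-G(u)-G'(u)(v-u)\|\le\frac\ell2\|v-u\|^2, \tag{16}$$

$$\|G(v)-G(u)-(v-u)\|\le\frac{\ell_0}2\big(\|u-x_0\|+\|v-x_0\|\big)\|v-u\|. \tag{17}$$

*Convergence.* With $d_n$ and $g_n$ as above, we show by induction that $x_n$ is defined and

$$\|x_n-x_0\|\le t_n,\qquad\|G(x_n)\|\le g_nd_n. \tag{18}$$

For $n=0$ this is (10). If it holds for $n$, then $\|I-G'(x_n)\|\le\ell_0\|x_n-x_0\|\le1-g_n<1$. By the Banach lemma, $x_{n+1}$ is defined and

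$$\|x_{n+1}-x_n\|\le\frac{\|G(x_n)\|}{1-\ell_0\|x_n-x_0\|}\le d_n. \tag{19}$$

Thus $\|x_{n+1}-x_0\|\le t_{n+1}$, and $x_{n+1}\in D$ by (13). Since $G(x_n)+G'(x_n)(x_{n+1}-x_n)=0$, (16) and (7) give

$$\|G(x_{n+1})\|\le\frac\ell2\|x_{n+1}-x_n\|^2\le\frac\ell2d_n^2=g_{n+1}d_{n+1}. \tag{20}$$

This completes the induction.

To obtain (14), divide (20) by $1-\ell_0\|x_{n+1}-x_0\|\ge g_{n+1}$ and use (19) at the index $n+1$. Summing (19) shows that $\{x_n\}$ is a Cauchy sequence whose limit $x^*\in\bar U(x_0,t^*)$ satisfies (15). Since $\|G(x_n)\|\le d_n\to0$, we have $G(x^*)=0$.

*Uniqueness.* Let $y\in D$ be a solution, and put $r=\|y-x_0\|$. Taking $u=y$ and $v=x_n$ in (17), and using (18), we get

$$\|x_n-y\|\le g_nd_n+\frac{\ell_0}2(t_n+r)\|x_n-y\|,$$

that is,

$$(g_n+1-\ell_0r)\,\|x_n-y\|\le2g_nd_n. \tag{21}$$

If $\ell_0r\le1$, division by $g_n$ gives $\|x_n-y\|\le2d_n\to0$, so $y=x^*$. This covers every $y\in\bar U(x_0,t^*)$, because $\ell_0t^*\le1$. It also covers the case $\ell_0=0$.

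If $\ell_0>0$, $r<R$ and $\ell_0(t^*+R)\le2$, then the first factor in (21) tends to $2-\ell_0(t^*+r)>0$, while the right side tends to $0$. Again $y=x^*$. □

The remarks and the example below compare this proof with earlier ones. They are not used in it.

**Remark 2.** Inequality (9) already appears as the first inequality of (7) in [1]. The simplification lies in how it is propagated. In [1] the left side of $\ell d_{k+1}+\delta\ell_0t_{k+2}\le\delta$ is estimated by

$$\Big\{\ell\Big(\frac\delta2\Big)^{k+1}+\frac{2\ell_0\delta}{2-\delta}\Big[1-\Big(\frac\delta2\Big)^{k+2}\Big]\Big\}\eta,$$

which must then be compared with $K\eta$ for every $k$. A further estimate keeps the denominators in (5) positive, and the cases $\delta=0$, $\ell=0$ and $\eta=0$ are set aside. In Lemma 1, inequality (9) alone yields the positivity of the next denominator, the contraction of the next step, and its own successor.

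A related transfer of (3) from $x_0$ to $x_n$ is discussed in [1, Remark 8]. There it is deduced from the geometric bounds, after the theorem has been proved.

**Remark 3.** The one-step induction loses nothing. Let $0<\ell_0\le\ell$ and $\eta>0$. The largest $\delta$ with $\delta K\le2\ell$ is

$$\delta^*=\frac{4\ell}{\ell+\sqrt{\ell^2+8\ell_0\ell}}\in[1,2).$$

For this value, (4) becomes the known criterion (see [3])

$$\Big(\ell+4\ell_0+\sqrt{\ell^2+8\ell_0\ell}\Big)\eta\le4. \tag{22}$$

Conversely, suppose that all denominators in (5) are positive. By (7), the positive numbers $p_n=d_n/d_{n+1}=2g_{n+1}/(\ell d_n)$ satisfy

$$p_{n+1}=\frac{2(g_{n+1}-\ell_0d_{n+1})}{\ell d_{n+1}}=p_n^2-\frac{2\ell_0}{\ell}.$$

On $[0,2/\delta^*)$ we have $p^2-2\ell_0/\ell<p$. If $p_0$ lay in this interval, then $p_n$ would decrease to a fixed point in it, which is impossible. Hence $p_0\ge2/\delta^*$, and this is (22).

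So Lemma 1 applies whenever (5) has positive denominators. This concerns the sequence (5) only: Newton's method itself may converge when (22) fails.

**Remark 4.** In [1], uniqueness is proved by applying the Banach lemma to the average of $F'$ over the segment from $y$ to $x^*$. For $y$ in the closed ball $\bar U(x_0,t^*)$, the estimate used there requires $\ell_0t^*<1$, whereas the hypotheses allow $\ell_0t^*=1$. In the classical theorem the corresponding case can be handled by a further induction, as in [5, Proposition 9 and Corollary 10].

Inequality (21) avoids this, because the factor $g_n$, which may tend to zero, occurs on both sides. For $y=x^*$, estimates of this kind are known as a posteriori error bounds; see [9] and the bound $b_n$ in [1, Proposition 1]. We have applied the estimate to an arbitrary solution.

We close with an instance of the boundary case.

**Example 1.** Let $X=Y=D=\mathbf R^2$ with the maximum norm, let $x_0=(0,0)$, and let

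$$F(u,v)=\big(\tfrac12(1-u)^2,\ v\big).$$

The hypotheses of Theorem 1 hold with $\ell_0=\ell=\delta=1$ and $\eta=\tfrac12$. One finds

$$t_n=1-2^{-n},\qquad x_n=(t_n,0),\qquad t^*=1,\qquad x^*=(1,0).$$

Every point $y=(1,v)$ with $|v|\le1$ lies in $\bar U(x_0,t^*)$. The average of $F'$ over the segment from $y$ to $x^*$ is $\operatorname{diag}(0,1)$, which is singular, so the averaging argument does not apply. Inequality (21) still gives uniqueness, and its consequence $\|x_n-x^*\|\le2d_n$ holds here with equality.
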